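# Model Risk and the Entropy of Unstable Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphical learning algorithm runs a family of stable algorithms and uses an unstable parameter to choose among their outputs. We ask how many values this parameter needs if the chosen affine classifier is to have risk within a factor $\alpha$ of the best $\gamma$-margin error. In dimension $d\ge\gamma^{-2}$ the answer is $d\exp\big(\Theta(1/(\alpha\gamma)^2)\big)$, for every $\alpha$ from $2$ to a polylogarithmic factor below $1/\gamma$. Its logarithm is of order $\ln d+1/(\alpha\gamma)^2$ on the whole range $2\le\alpha\le1/(4\gamma)$. The lower bounds are topological and assume nothing about convexity or computation. The matching algorithms are means of a Gibbs distribution reweighted by a fixed list of halfspaces. We also show that when the number of values is bounded independently of $d$, the support vector machine with refitted offset has the optimal ratio $(1+o(1))/(2\gamma)$.

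## 1 Introduction

Hush et al. (Hush, Scovel, & Steinwart, 2003) carry the stability theory of Bousquet and Elisseeff (Bousquet & Elisseeff, 2002) over to algorithms that are stable only once a parameter $u\in\mathcal U$ is fixed. Their bounds depend on $\mathcal U$ through its covering number $N$. When $u$ is chosen by empirical risk minimization, they split the risk into an estimation error and a *model risk*, and enlarging $\mathcal U$ can only lower the latter. This leads them to treat first the offset and then the regularization constant of the support vector machine (SVM) as unstable parameters. However, their analysis gives the cost of a larger $\mathcal U$ without saying how much can be gained from it. We ask how small the model risk can be made with $N$ values of the unstable parameter when the stable algorithms may be designed freely.

We measure the model risk by its worst ratio $\alpha$ to the best $\gamma$-margin error of an affine function. The SVM has a ratio of order $1/\gamma$. Our main result, Theorem 6.1, says that in dimension $d\ge\gamma^{-2}$ the number of values that is necessary and sufficient for ratio $\alpha$ is

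$$N=d\cdot\exp\Big(\Theta\Big(\frac1{\alpha^2\gamma^2}\Big)\Big),\qquad 2\le\alpha\le\frac{c}{\gamma\ln^{3/2}(1/\gamma)} .$$

Thus roughly $\ln d$ units of entropy must be spent before anything is gained over the SVM. After that, the ratio decreases like the inverse square root of the additional entropy. The lower bounds apply at every sample size to every algorithm with affine output for which the deviance bound of Hush et al. is informative.

Earlier unconditional lower bounds on the ratio concern convex surrogates. Long and Servedio (Long & Servedio, 2011) and Ben-David et al. (Ben-David, Loker, Srebro, & Sridharan, 2012) show that no convex loss improves on the order $1/\gamma$, and Daniely et al. (Daniely, Linial, & Shalev-Shwartz, 2014) treat convex losses combined with feature maps. Diakonikolas et al. (Diakonikolas, Kane, & Manurangsi, 2019) attain ratio $\alpha$ and additive error $\epsilon$ in time $\mathrm{poly}(d)(1/\epsilon)^{\tilde O(1/(\alpha\gamma)^2)}$ by enumerating candidates, which are not required to be stable. They also show, under the randomized exponential time hypothesis, that a constant ratio requires time $2^{(1/\gamma)^{2-o(1)}}$. We find the exponent $1/(\alpha\gamma)^2$ for a different resource, from both sides and with no unproved hypothesis.

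Bounding the branching of an algorithm by a topological obstruction goes back to Smale (Smale, 1987). In learning theory such arguments have been used for list replicability (Dixon, Pavan, Vander Woude, & Vinodchandran, 2023; Chase, Moran, & Yehudayoff, 2023). The closest results are those of Blondal et al. (Blondal, Hatami, Hatami, Lalov, & Tretiak, 2025, 2026), who show that the list size for separable margin classification lies between $d/2+1$ and $d$. Our lists consist of algorithms rather than hypotheses, and the obstruction comes from noise.

Section 2 defines the problem and reduces algorithms to models. Section 3 treats the SVM with refitted offset. Section 4 contains the exponential lower bounds and Section 5 the matching construction. Section 6 combines them and discusses their scope. All algorithms are assumed to be deterministic and measurable, and we have not optimized constants.

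## 2 Graphical learning models

Let $H$ be a Hilbert space of dimension $d$, let $X$ be its closed unit ball, and let $Z=X\times\{-1,1\}$. Let $\mathfrak P$ be the probability measures on $Z$ with the total variation metric $\|P-Q\|=\sup_B|P(B)-Q(B)|$. The hypothesis space $\mathcal F$ consists of the functions $f(x)=\psi\cdot x+b$, written $f=(\psi,b)$. Its norm is $\|f\|_\infty=|\psi|+|b|$ and its unit ball is $\mathcal F_1$. For $\tau>0$ the classification error, clipped risk and margin error are

$$e_P(f)=P\big(yf(x)\le0\big),\qquad R^\tau_P(f)=E_P\min\big(1,(1-yf(x)/\tau)_+\big),\qquad e^\tau_P(f)=P\big(yf(x)<\tau\big).$$

They satisfy $e_P\le R_P^\tau\le e_P^\tau$. We fix $0<\gamma\le1$ and write

$$\mathrm{opt}_\gamma(P)=\inf_{f\in\mathcal F_1}e^\gamma_P(f).$$

**Definition 2.1.** A *stable component* is a Lipschitz map $\mathcal A:\mathfrak P\to\mathcal F$. We let $N_*(\alpha,\gamma,d)$ be the least $N$ such that for every $\epsilon>0$ there are stable components $\mathcal A^1,\dots,\mathcal A^N$ with

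$$\min_u R_P^{\gamma/4}(\mathcal A^u_P)\le\alpha\,\mathrm{opt}_\gamma(P)+\epsilon,\qquad\forall P\in\mathfrak P. \tag{1}$$

The left side of (1) is the model risk, in the sense of Hush et al., of the model that selects $u$ by risk minimization.

We now relate this definition to algorithms. A graphical learning algorithm $\hat A$ maps a sample $z_n$ to one of the functions $f^u_{z_n}\in\mathcal F$, $u\in\mathcal U$, chosen in an arbitrary way. It is Lipschitz for a pseudometric $\rho$ on $\mathcal U$ if the $\tau$-clipped losses of $f^u_{z_n}$ and $f^{u'}_{z_n}$ differ by at most $\rho(u,u')$ for all samples and all points of $Z$. Its components have classification stability $\beta$ if deleting a sample point changes each $f^u_{z_n}$ by at most $\beta$ in norm. For such an algorithm, Theorem 3.1 of (Hush et al., 2003) bounds the probability of a risk deviance larger than $\epsilon+2\beta/\tau$ by

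$$N(\mathcal U,\rho,\epsilon/4)\,\exp\Big(-\frac{n\epsilon^2}{2(4n\beta/\tau+1)^2}\Big), \tag{2}$$

where $N(\mathcal U,\rho,\cdot)$ denotes covering numbers.

Applying finitely many stable components to the empirical distribution gives such an algorithm, with the discrete metric and $\beta=O(1/n)$. The following theorem is the converse that we need.

**Theorem 2.1.** *Let $\hat A$ be a Lipschitz graphical learning algorithm whose components have classification stability $\beta$. Suppose that (2) is at most $1/2$ for some $0<\epsilon\le1$, and put $N=N(\mathcal U,\rho,\epsilon/4)$. Then there are stable components $\mathcal A^1,\dots,\mathcal A^N$ such that*

$$E_{z_n\sim P^n}R^\tau_P(\hat A_{z_n})\ge(1-\epsilon/2)\min_ie_P(\mathcal A^i_P),\qquad\forall P\in\mathfrak P .$$

*Proof.* Let $u_1,\dots,u_N$ be the centers of a cover and put $\mathcal A^i_P=E_{z_n\sim P^n}f^{u_i}_{z_n}$. Replacing a sample point changes $f^{u_i}_{z_n}$ by at most $2\beta$, so this function of $z_n$ is bounded. Since $\|P^n-Q^n\|\le n\|P-Q\|$, the map $\mathcal A^i$ is Lipschitz.

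Fix $P$ and let $B_i=\{z:y\mathcal A^i_P(x)\le0\}$. We may assume that every $B_i$ has positive probability. Put $\Delta_i(z)=y(f^{u_i}_{z_n}(x)-\mathcal A^i_P(x))$ and let $\xi_i$ be the $P$-average of $(\Delta_i)_+$ over $B_i$. The bounded differences inequality gives $Ee^{\lambda\Delta_i(z)}\le e^{\lambda^2n\beta^2/2}$ for each $z$. By Jensen's inequality $Ee^{\lambda\xi_i}\le2e^{\lambda^2n\beta^2/2}$ for $\lambda>0$. Hence

$$E\max_i\xi_i\le\beta\sqrt{2n\ln(2N)}\le\tau\epsilon/4,$$

where the last step uses the assumption on (2). If the selected parameter lies within $\epsilon/4$ of $u_i$, then the loss of $\hat A_{z_n}$ on $B_i$ is at least $1-\epsilon/4-(\Delta_i)_+/\tau$. Therefore

$$R^\tau_P(\hat A_{z_n})\ge\big(1-\epsilon/4-\max_i\xi_i/\tau\big)_+\min_iP(B_i),$$

and we take expectations. ♦

Our lower bounds use less than Definition 2.1 provides. They need only continuous maps $\psi^u:\mathfrak P\to H$, they allow an arbitrary offset, and they bound the classification error.

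## 3 Offset Selection

Let $(\psi_P,b_P)$ minimize the soft margin criterion $J_P(\psi,b)=|\psi|^2+CE_P(1-y(\psi\cdot x+b))_+$. The model $\mathcal S\ddot{\mathcal V}\mathcal M$ of Hush et al. keeps $\psi_P$ and chooses a new offset by risk minimization.

The map $P\mapsto\psi_P$ is continuous. Indeed, the minimization can be restricted to $|\psi|\le\sqrt C$ and $|b|\le1+\sqrt C$, where $|J_P-J_Q|\le2C(1+\sqrt C)\|P-Q\|$. Strong convexity of $\min_bJ_P(\cdot,b)$ then bounds $|\psi_P-\psi_Q|^2$ by the same quantity.

The next lemma combines the usual hinge loss estimate (Ben-David et al., 2012) with the random threshold of (Kalai, Klivans, Mansour, & Servedio, 2008).

**Lemma 3.1.** *For every $P$,*

$$\inf_be_P(\psi_P,b)\le\frac12\Big(1+\frac1\gamma\Big)\mathrm{opt}_\gamma(P)+\frac1{2C\gamma^2}.$$

*Proof.* Comparison with $f/\gamma$, $f\in\mathcal F_1$, shows that the expected hinge loss of $(\psi_P,b_P)$ is at most $(1+1/\gamma)\,\mathrm{opt}_\gamma(P)+1/(C\gamma^2)$. If $\theta$ is uniform on $[-1,1]$, then $(\psi_P,b_P+\theta)$ errs at a given point with probability at most half the hinge loss at that point. ♦

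To show that this ratio is optimal we use the following result (Dold, 1983; Matoušek, 2003, Section 6.2).

**Theorem 3.1.** *(Dold) Let the cyclic group $\mathbb Z_p$, $p\geq2$, act freely on a $q$-connected space and on a paracompact space of dimension at most $q$. Then there is no continuous equivariant map from the first space to the second.*

We also use three standard facts. The Stiefel manifold of orthonormal $j$-frames in $\mathbb R^m$ is $(m-j-1)$-connected. A join of $M$ triangulable $q$-connected spaces is $(M(q+2)-2)$-connected. For prime $p$, cyclic shifts act freely on the nonzero vectors of

$$W=\Big\{t\in\mathbb R^p:\sum_jt_j=0\Big\}.$$

**Theorem 3.2.** *Let $p<\frac12(1+1/\gamma)$ be prime and let $d\ge(N+1)(p-1)$. For all continuous maps $\psi^1,\dots,\psi^N:\mathfrak P\to H$ there is a $P$ with*

$$\mathrm{opt}_\gamma(P)\le\frac1{2p}\qquad\text{and}\qquad\inf_{u,b}e_P(\psi^u_P,b)\ge\frac12 .$$

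*Proof.* Fix a subspace $H_0$ of dimension $(N+1)(p-1)$. Let $\Omega$ be the space of tuples $v=(v_1,\dots,v_p)$ of unit vectors in $H_0$ with $v_i\cdot v_j=-1/(p-1)$ for $i\ne j$. These are the ordered regular simplices centered at the origin. The space $\Omega$ is homeomorphic to the manifold of $(p-1)$-frames in $H_0$, so it is $(N(p-1)-1)$-connected.

Choose $\kappa>0$ with $2\kappa\le1/(2p-1)-\gamma$. Let $y$, $j$ and $\xi$ be independent and uniform on $\{-1,1\}$, on $\{1,\dots,p\}$ and on the unit ball of $H_0$. Define $P_v$ by setting $x=\kappa\xi$ if $y=-1$ and $x=(1-\kappa)v_j+\kappa\xi$ if $y=1$. Then $P_v$ is continuous in $v$ and invariant under cyclic shifts. The function

$$f(x)=-\frac{2(p-1)\,v_1\cdot x+1}{2p-1}$$

has norm one. It equals $-1/(2p-1)$ at the origin and $1/(2p-1)$ at $v_2,\dots,v_p$. Hence $\mathrm{opt}_\gamma(P_v)\le1/(2p)$.

The map $v\mapsto(\psi^u_{P_v}\cdot v_j)_{u,j}\in W^N$ is equivariant, and the unit sphere of $W^N$ has dimension $N(p-1)-1$. By Theorem 3.1 the map has a zero. At a zero, each $\psi^u_{P_v}\cdot x$ is independent of $y$, so every offset gives error at least $1/2$. ♦

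The ratios in Lemma 3.1 and Theorem 3.2 meet as $\gamma$ increases to $1/(2p-1)$. By the prime number theorem both are $(1+o(1))/(2\gamma)$ as $\gamma\to0$. In particular, when $d=\infty$, no finite family of continuous components improves on the leading constant of $\mathcal S\ddot{\mathcal V}\mathcal M$.

## 4 Model Risk

We now show that smaller ratios require exponentially many components. It is convenient to describe distributions by linear inequalities.

A *test* is a linear functional $v$ of norm at most one on a finite dimensional subspace $H_0\subset H$. A vector $w\in H_0$ *fails* $v$ if $v(w)\le0$, and *clears* $v$ if $v(w)\ge4\gamma$. A *test system* over a space $\Omega$ is a finite list of tests with nonnegative masses, both depending on $\omega\in\Omega$. We require that the masses are continuous, that their sum $S_\omega$ is positive, and that each test is continuous wherever its mass is positive. Let $V_\omega(w)$ be the total mass of the tests that $w$ fails.

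**Lemma 4.1.** *For every test system there are distributions $P_\omega$, continuous in $\omega$ and independent of the order of the tests, with the following properties.*

1. *If $w$ is the projection of $\psi$ onto $H_0$, then $e_{P_\omega}(\psi,b)\ge V_\omega(w)/(4S_\omega)$ for all $b$.*
2. *If some $w$ with $|w|\le2$ clears all tests except a set of mass $\theta$, then $\mathrm{opt}_\gamma(P_\omega)\le\theta/S_\omega$.*

*Proof.* Identify tests with vectors. Draw a test $v$ with probability proportional to its mass, a uniform label $y$, and a uniform point $\xi$ of the unit ball of $H_0$, all independently. Put $x=y((1-\kappa)v+\kappa\xi)$ with $\kappa=\gamma/3$. The presence of $\xi$ makes $P_\omega$ continuous in total variation. We have

$$y(\psi\cdot x+b)=(1-\kappa)v(w)+\kappa\,w\cdot\xi+yb.$$

The last two terms are both nonpositive with probability at least $1/4$, which gives the first claim. For the second, use $(w/2,0)\in\mathcal F_1$ and the inequality $2\gamma(1-\kappa)-\kappa\ge\gamma$. ♦

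For the rest of this section, $s$ and $k$ are positive integers with

$$8\gamma k\sqrt s\le1. \tag{3}$$

Let $\Gamma$ be a grid with $s$ rows and $k$ columns. A *word* is a set $a\subset\Gamma$ with one cell in each row. A set $B\subset\Gamma$ is *small* if $|B|\le sk/8$, and it *captures* $a$ if $|a\cap B|>s/4$. On $\mathbb R^\Gamma$ define

$$\sigma_B(w)=\frac1{\sqrt s}\sum_{c\in B}w_c,\qquad\sigma=\sigma_\Gamma,\qquad v_c(w)=\frac{\sigma(w)}{2k\sqrt s}-w_c\quad(c\in\Gamma).$$

We call the $v_c$ *cell tests* and give each of them mass $1/(sk)$. Their squared norm is $1-3/(4sk)$. By (3), the unit vector $w_a=\mathbf 1_a/\sqrt s$ clears all cell tests outside $a$, that is, all but mass $1/k$. Related encodings of labelings by linear inequalities occur in hardness proofs (Arora, Babai, Stern, & Sweedyk, 1997; Diakonikolas et al., 2019).

Let $F(w)=\{c:v_c(w)\le0\}$ and $B(w)=\{c:v_c(w)<0\}$, and put

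$$O_a=\{w:F(w)\text{ is small and }B(w)\text{ captures }a\}.$$

Under a sufficiently small change of $w$, the set $F(w)$ can only shrink and $B(w)$ can only grow. So $O_a$ is open, and it does not contain $0$. Let $g_a(w)$ be the distance from $w$ to the complement of $O_a$.

**Lemma 4.2.**

1. *A small set captures at most a fraction $e^{-s/32}$ of the words.*
2. *Suppose that $\sigma(w)>0$ and that $w$ fails cell tests of total mass at most $1/8$. Then $B=B(w)$ is small, $\sigma_B(w)\ge\sigma(w)/2$, and $g_a(w)>0$ for every word $a$ that $B$ captures.*

*Proof.* For a uniform word, $|a\cap B|$ is a sum of $s$ independent indicators and has mean $|B|/k\le s/8$. Hoeffding's inequality gives the first claim.

For the second, $F(w)$ is small by assumption and contains $B$. Each of the at most $sk$ cells outside $B$ has $w_c\le\sigma(w)/(2k\sqrt s)$. Hence $\sigma(w)-\sigma_B(w)\le\sigma(w)/2$. The last assertion is the definition of $O_a$. ♦

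So a vector of small error captures only a small fraction of the words. We will add tests that force it to capture a word from a prescribed set, and then vary that set continuously. Given a number $M$ of words, we use the switching functions

$$\mathrm{on}(\lambda)=\min(1,2M\lambda),\qquad\mathrm{off}(\lambda)=\min\big(1,(2-2M\lambda)_+\big).$$

**Theorem 4.1.** *Assume (3), $d\ge\gamma^{-2}$ and $N<e^{s/32}$. There is a $\delta_0>0$, depending only on $s$, $k$ and $\gamma$, such that for all continuous maps $\psi^1,\dots,\psi^N:\mathfrak P\to H$ there are $P$ and $\delta\ge\delta_0$ with*

$$\mathrm{opt}_\gamma(P)\le\frac{3\delta}k\qquad\text{and}\qquad\inf_{u,b}e_P(\psi^u_P,b)\ge\frac\delta{32}. \tag{4}$$

*Proof.* Since $sk\le\gamma^{-2}$ we may take $H_0=\mathbb R^\Gamma$. Let $M=k^s$ and let $\Omega$ be the simplex of probability vectors $\lambda=(\lambda_a)$ on the words. The system consists of the cell tests and, for each small $B$, the test

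$$\frac{\sigma-2\sigma_B}{\sqrt k}\qquad\text{with mass}\qquad\prod_{a\text{ captured by }B}\mathrm{off}(\lambda_a). \tag{5}$$

Each functional (5) has norm one, and $1\le S_\lambda\le1+2^{sk}$.

Given $\lambda$, choose $a$ with $\lambda_a\ge1/M$. If a test (5) has positive mass, then its set $B$ does not capture $a$, so its value at $w_a$ is at least $1/(2\sqrt k)\ge4\gamma$. By Lemma 4.1, $\mathrm{opt}_\gamma(P_\lambda)\le1/(kS_\lambda)$.

Let $w^u(\lambda)$ be the projection of $\psi^u_{P_\lambda}$ onto $H_0$. If some $\lambda$ has $V_\lambda(w^u(\lambda))>1/8$ for all $u$, then (4) holds with $\delta=1/S_\lambda$. Suppose therefore that for each $\lambda$ some $w=w^u(\lambda)$ has $V_\lambda(w)\le1/8$.

The test (5) with $B=\emptyset$ has mass one, so $\sigma(w)>0$. By Lemma 4.2, $w$ fails the test (5) with $B=B(w)$. The mass of that test is therefore less than one, so $B(w)$ captures a word $a$ with $\lambda_a>0$. Consequently the continuous functions

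$$G_a(\lambda)=\lambda_a\max_ug_a(w^u(\lambda))$$

satisfy $\max_aG_a>0$ everywhere.

The closed sets $C_a=\{\lambda:G_a(\lambda)=\max_{a'}G_{a'}(\lambda)\}$ cover $\Omega$, and $\lambda_a>0$ on $C_a$. Hence every face of $\Omega$ is covered by the sets indexed by its vertices. By the KKM lemma (Knaster, Kuratowski, & Mazurkiewicz, 1929), closed sets with this property have a common point. At that point all $G_a$ are positive, so every word is captured by one of at most $N$ small sets $B(w^u(\lambda))$. Lemma 4.2 gives $N\ge e^{s/32}$, a contradiction. ♦

Theorem 3.2 gives a cost that is linear in $d$, and Theorem 4.1 gives one that is exponential in $s$. We next show that these costs multiply.

**Theorem 4.2.** *Assume (3), $\gamma^{-2}\le d<\infty$ and*

$$\gamma k\,\big(\log_2(4/\gamma)\big)^{3/2}\le10^{-6}. \tag{6}$$

*Then the conclusion of Theorem 4.1 holds for every $N<\gamma^8d\,e^{s/64}$.*

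The idea is to attach to each word of a code its own cyclically symmetric family of tests, which moves in a space of dimension proportional to $d$. A vector of small error will have to break the symmetry of one of these families. It could try to avoid this by spreading its weight over several words, and for that reason each family has tests at every dyadic scale.

*Proof.* If $d<\gamma^{-8}$ then Theorem 4.1 applies, so assume $d\ge\gamma^{-8}$. Choose a prime $p$ with $1/\gamma\le p\le2/\gamma$ and put

$$J=\lfloor\log_2p\rfloor+1,\quad L=64k,\quad M=\lfloor e^{s/64}\rfloor,\quad h=\lceil s\gamma^{-4}\rceil,\quad m=\lfloor d/(2h)\rfloor .$$

From (3) and (6) we have $h\le\gamma^{-6}$ and

$$\gamma kJ^{3/2}\le10^{-6},\qquad LJp\le\frac1{16\gamma^2},\qquad m\ge\frac{\gamma^6d}4\ge2Jp,\qquad sk+hm\le d. \tag{7}$$

We first choose a list recoverable code, in the sense of (Guruswami & Indyk, 2001). Draw words $a_1,\dots,a_M$ independently and uniformly. By Lemma 4.2, the probability that some small set captures $L$ of them is at most $2^{sk}(Me^{-s/32})^L\le2^{sk}e^{-sk}<1$. So we can fix the words in such a way that

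$$\mathcal L(B)=\{i:B\text{ captures }a_i\}$$

has fewer than $L$ elements for every small $B$.

Similarly, since $M^2e^{-h\gamma^4/2}<1$, random signs give unit vectors $\zeta_1,\dots,\zeta_M\in\mathbb R^h$ with $|\zeta_i\cdot\zeta_{i'}|\le\gamma^2$ for $i\ne i'$. Put $E_i=\zeta_i\otimes\mathbb R^m$. Unit vectors from different $E_i$ then have inner product at most $\gamma^2$ in absolute value. We work in $H_0=\mathbb R^\Gamma\oplus(\mathbb R^h\otimes\mathbb R^m)$ and write $w=(w',w'')$. The functionals $\sigma$, $\sigma_B$ and $v_c$ act on $w'$.

Index the coordinates of $\mathbb R^{Jp}$ by pairs $(r,j)$ with $0\le r<J$ and $j\in\mathbb Z_p$. Define

$$\chi_{r,j}=2^{-r/2}\,\mathbf 1_{\{r\}\times\{j+1,\dots,j+2^r\}},\qquad\bar\chi_r=\frac1p\sum_j\chi_{r,j},\qquad q_r=\frac{2^r}p .$$

Then $|\chi_{r,j}|=1$, $\ \chi_{r,j}\cdot\bar\chi_r=|\bar\chi_r|^2=q_r$, and $q_{J-1}>1/2$.

Let $\Omega$ be the join, over $i=1,\dots,M$, of the manifolds of linear isometries $U_i:\mathbb R^{Jp}\to E_i$. A point $\omega\in\Omega$ is a probability vector $(\lambda_i)$ together with an isometry $U_i$ for each $i$ with $\lambda_i>0$. The space $\Omega$ is $(M(m-Jp+1)-2)$-connected. The group $\mathbb Z_p$ acts freely on it by composing every $U_i$ with the shift in $j$. The functionals

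$$\theta_{i,r}(w)=\frac{\sqrt J}{q_r}\;w''\cdot U_i\bar\chi_r$$

are unchanged by this action and have norm $\sqrt{J/q_r}\le\sqrt{Jp}$.

The test system consists of the cell tests and two further kinds. For each $(i,r,j)$ it contains

$$\tfrac12\big(9\gamma\,\sigma(w)-w''\cdot U_i\chi_{r,j}\big)\qquad\text{with mass}\qquad\frac{\mathrm{on}(\lambda_i)}{2^rkJ}. \tag{8}$$

For each small $B$, each $I\subset\mathcal L(B)$ and each choice of scales $(r_i)_{i\in I}$ it contains

$$32\gamma\Big(\tfrac7{16}\sigma-\sigma_B+\sum_{i\in I}\theta_{i,r_i}\Big)\qquad\text{with mass}\qquad\prod_{i\in I}\mathrm{on}(\lambda_i)\prod_{i\in\mathcal L(B)\setminus I}\mathrm{off}(\lambda_i). \tag{9}$$

Since $\sigma$ has norm $\sqrt k$, the functionals (8) have norm at most one. The bracket in (9) has squared norm at most

$$k+LJp\,(1+L\gamma^2)\le257\,kJ/\gamma\le(32\gamma)^{-2}.$$

A test that involves $U_i$ has mass zero when $\lambda_i=0$. So this is a test system, and

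$$1\le S_\omega\le1+2Mp+2^{sk}(J+1)^L.$$

The group only permutes the tests (8) and preserves their masses, so $P_\omega$ is invariant.

**Lemma 4.3.** *For every $\omega$ we have $\mathrm{opt}_\gamma(P_\omega)\le3/(kS_\omega)$.*

*Proof.* Choose $i$ with $\lambda_i\ge1/M$ and let

$$w=\Big(w_{a_i},\ J^{-1/2}\sum_rU_i\chi_{r,0}\Big).$$

Then $|w|=\sqrt2$, $\sigma(w)=1$ and $\theta_{i,r}(w)=1$ for all $r$. For $i'\ne i$ we have $|\theta_{i',r}(w)|\le\gamma^2\sqrt{Jp}$.

The cell tests that $w$ does not clear have mass $1/k$. A test (8) with index $i'\ne i$ has value at least $\frac12(9\gamma-\gamma^2)\ge4\gamma$. A test (8) with index $i$ is cleared unless the supports of $\chi_{r,j}$ and $\chi_{r,0}$ meet, which happens for fewer than $2^{r+1}$ values of $j$. These exceptions have total mass at most $2/k$.

If a test (9) has positive mass, then either $i\notin\mathcal L(B)$ or $i\in I$. In the first case $\sigma_B(w)\le1/4$. In the second case $\sigma_B(w)\le1=\theta_{i,r_i}(w)$. In both cases the bracket is at least $\frac3{16}-L\gamma^2\sqrt{Jp}\ge\frac18$, so the test is cleared. Now apply Lemma 4.1. ♦

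To measure the breaking of symmetry, define

$$\Phi_i(w,\omega)=\lambda_i\,g_{a_i}(w')\,\big(w''\cdot U_i(\chi_{r,j}-\bar\chi_r)\big)_{r,j}\in W^J,$$

with $\Phi_i=0$ when $\lambda_i=0$. This map is continuous, and it is equivariant in $\omega$. If $\Phi_i(w,\omega)\ne0$, then $B(w')$ is small and $i\in\mathcal L(B(w'))$. Hence fewer than $L$ of the vectors $\Phi_i(w,\omega)$ are nonzero.

**Lemma 4.4.** *If $V_\omega(w)\le1/8$, then $\Phi_i(w,\omega)\ne0$ for some $i$.*

*Proof.* The test (9) with $B=\emptyset$ has mass one, so $\sigma(w)>0$ and Lemma 4.2 applies to $w'$. Put $B=B(w')$ and $I=\{i\in\mathcal L(B):\lambda_i\ge1/(2M)\}$. Every test (9) with this $B$ and $I$ has mass one.

Suppose that all $\Phi_i$ vanish, and let $i\in I$. Since $\lambda_ig_{a_i}(w')>0$, we have $w''\cdot U_i\chi_{r,j}=q_r\theta_{i,r}(w)/\sqrt J$ for all $r$ and $j$. So for each scale $r$, the vector $w$ fails either all or none of the $p$ tests (8) with indices $(i,r)$. Their total mass is $1/(kJq_r)$, and if they are not failed then

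$$\theta_{i,r}(w)<9\gamma\sqrt J\,\sigma(w)/q_r. \tag{10}$$

Scale $0$ has mass $p/(kJ)\ge1$, so it is not failed. Let $r_i$ be the largest scale that is not failed, and let $V_i$ be the failed mass among the tests (8) with index $i$. If $r_i=J-1$ then $1/q_{r_i}<2$. Otherwise scale $r_i+1$ is failed, and $1/q_{r_i}=2/q_{r_i+1}\le2kJV_i$. Since $|I|<L$ and $\sum_iV_i\le1/8$, inequalities (10) and (7) give

$$\sum_{i\in I}\theta_{i,r_i}(w)\le9\gamma\sqrt J\,\Big(2L+\frac{kJ}4\Big)\sigma(w)\le\frac{\sigma(w)}{16}.$$

Together with $\sigma_B(w)\ge\sigma(w)/2$, this shows that $w$ fails a test (9) of mass one. That contradicts $V_\omega(w)\le1/8$. ♦

We return to the theorem. Let $w^u(\omega)$ be the projection of $\psi^u_{P_\omega}$ onto $H_0$. It is a continuous invariant function of $\omega$. If some $\omega$ has $V_\omega(w^u(\omega))>1/8$ for all $u$, then Lemmas 4.1 and 4.3 give (4) with $\delta=1/S_\omega$.

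Otherwise, by Lemma 4.4, the equivariant map

$$\omega\mapsto\big(\Phi_i(w^u(\omega),\omega)\big)_{u,i}\in(W^J)^{NM}$$

has no zero. After normalization it takes values in the set of unit vectors with at most $NL$ nonzero blocks. This set is a finite union of spheres of dimension at most $NLJ(p-1)-1$, and $\mathbb Z_p$ acts freely on it. Theorem 3.1 gives $NLJ(p-1)-1>M(m-Jp+1)-2$, and so

$$NLJp>M(m-Jp)\ge Mm/2 .$$

By (7) and $M\ge e^{s/64}/2$, this implies $N>\gamma^8d\,e^{s/64}$, contrary to the assumption. ♦

## 5 Localization

We now construct components that match these bounds. The Gibbs distribution on classifiers depends stably on the data, as in (McSherry & Talwar, 2007), but its mean can be a poor classifier. We improve the mean by reweighting the distribution $T$ times with random halfspaces. This is a discrete form of stochastic localization (Eldan, 2013; Chen & Eldan, 2022). We then fix one list of random choices for all $P$, in the spirit of (Newman, 1991). In both steps the error has to be proportional to $\mathrm{opt}_\gamma(P)$, since otherwise the length of the list would depend on $\epsilon$.

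**Theorem 5.1.** *There is an absolute constant $K$ with the following property. For every $d<\infty$, every integer $T\ge1$ and every $\epsilon>0$ there are $N=(d+2)K^T$ stable components with values in $\mathcal F_1$ such that*

$$\min_ue^{\gamma/4}_P(\mathcal A^u_P)\le\Big(1+\frac{300}{\gamma\sqrt T}\Big)\big(\mathrm{opt}_\gamma(P)+\epsilon\big),\qquad\forall P\in\mathfrak P .$$

*Proof.* Let $\mathcal G\subset\mathcal F_1$ be a finite $\gamma/2$-net and put $\Lambda=\epsilon^{-1}\ln|\mathcal G|$. Let $\mu_P$ be the probability measure on $\mathcal G$ proportional to $\exp(-\Lambda e_P^{\gamma/2}(f))$. We write $\mu(\cdot)$ for integration over $f$. The measure $\mu_P$ minimizes the mean of $e_P^{\gamma/2}$ minus $1/\Lambda$ times the entropy, so

$$\mu_P\big(e_P^{\gamma/2}\big)\le\min_{\mathcal G}e_P^{\gamma/2}+\epsilon\le\mathrm{opt}_\gamma(P)+\epsilon. \tag{11}$$

To $f=(\psi,b)\in\mathcal G$ associate the unit vector $\tilde f=(\psi,b,\sqrt{1-|\psi|^2-b^2})\in\mathbb R^{d+2}$. For $g\in\mathbb R^{d+2}$ put $s_g(f)=\mathrm{sign}(g\cdot\tilde f)\in\{-1,1\}$. A parameter is a tuple $u=(j,g_1,\dots,g_T)$ with $0\le j<T$, and we define

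$$\ell_u(f)=\prod_{i\le j}\Big(1+\tfrac12s_{g_i}(f)\Big),\qquad\mu^u=\frac{\ell_u\,\mu}{\mu(\ell_u)},\qquad\mathcal A^u_P=\sum_{f\in\mathcal G}\mu_P^u(f)\,f .$$

Along the segment from $P$ to $Q$, the derivative of $\mathcal A^u(x)$ is $-\Lambda$ times a covariance of $f(x)$ and $e^{\gamma/2}_Q(f)-e^{\gamma/2}_P(f)$. Hence $\mathcal A^u$ is $\Lambda$-Lipschitz. Let $E_u$ denote expectation when $j$ is uniform and the $g_i$ are independent standard Gaussian vectors. Then $E_u\ell_u(f)=1$ for every $f$.

For the next two lemmas put $\lambda=1/(\gamma\sqrt T)$. Given a probability measure $\mu$ on $\mathcal G$ and a point $(x,y)\in Z$, write

$$h(f)=\big(\gamma/2-yf(x)\big)_+,\qquad D=\{f:h(f)>0\}.$$

**Lemma 5.1.** *For all $\mu$ and $(x,y)$,*

$$E_u\Big[\mu(\ell_u)\,\mathbf 1\{\mu^u(h)>\gamma/8\}\Big]\le(1+280\lambda)\,\mu(D).$$

*Proof.* Let $\mu_j$ be the measure obtained after $j$ reweightings, and put $p_j=\mu_j(D)$ and $m_j=\mu_j(h)$. Change the law of the $g_i$ so that, given the past, $g_{j+1}$ has density $1+\frac12\mu_j(s_g)$ with respect to the Gaussian measure. The joint density of $g_1,\dots,g_j$ is then $\mu(\ell_u)$. Under the new law, the quantity to be bounded is therefore $\frac1T\sum_{j<T}\Pr(m_j>\gamma/8)$.

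Write $\mathrm{Cov}_j$ for covariance under $\mu_j$. With $g=g_{j+1}$,

$$p_{j+1}-p_j=\frac{\frac12\mathrm{Cov}_j(\mathbf 1_D,s_g)}{1+\frac12\mu_j(s_g)} .$$

It follows that $(p_j)$ is a martingale whose conditional variance is at least $\frac16E_g\mathrm{Cov}_j(\mathbf 1_D,s_g)^2$, where $E_g$ is Gaussian expectation. Also $p_{j+1}\le3p_j$, because the weights lie in $[\frac12,\frac32]$.

Let $\tilde z=y(x,1,0)$. Then $|\tilde z|^2\le2$ and $E_g[s_g(f)\,g\cdot\tilde z]=\sqrt{2/\pi}\,yf(x)$. The Cauchy–Schwarz inequality gives

$$E_g\mathrm{Cov}_j(\mathbf 1_D,s_g)^2\ge\frac1\pi\,\mathrm{Cov}_j\big(\mathbf 1_D,yf(x)\big)^2 .$$

Moreover

$$-\mathrm{Cov}_j\big(\mathbf 1_D,yf(x)\big)=\mu_j\big((\mathbf 1_D-p_j)(\gamma/2-yf(x))\big)\ge(1-p_j)m_j,$$

since the integrand is nonnegative off $D$. So the conditional variance of $p_{j+1}$ is at least $(1-p_j)^2m_j^2/(6\pi)$.

Let $\delta>0$ and $q=1+\delta$, and consider the concave function $\phi(p)=p/(1+qp)$. It satisfies $0\le\phi(p)\le p$ and

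$$\phi(p)+\phi'(p)(p'-p)-\phi(p')=\frac{q\,(p'-p)^2}{(1+qp)^2(1+qp')} .$$

The denominator is at most $16$ when $p\le1/q$ and $p'\le3p$. Let $I_j$ be the indicator of the event $\{p_j\le1/q,\ m_j>\gamma/8\}$. Taking expectations and summing over $j$, we obtain

$$\sum_{j<T}E\Big[I_j\,\frac q{16}\cdot\frac{(1-p_j)^2\gamma^2}{384\pi}\Big]\le\phi(p_0)\le p_0 .$$

When $I_j=1$ we have $q(1-p_j)\ge\delta$. Since $6144\pi\le140^2$,

$$\sum_{j<T}E\big[(1-p_j)I_j\big]\le\frac{140^2\,p_0}{\delta\gamma^2}.$$

Finally, $\mathbf 1\{m_j>\gamma/8\}\le qp_j+(1-p_j)I_j$ and $Ep_j=p_0=\mu(D)$. So the average in question is at most $(1+\delta+140^2\lambda^2/\delta)\,\mu(D)$. Take $\delta=140\lambda$. ♦

**Lemma 5.2.** *If $K$ is a sufficiently large integer and $N=(d+2)K^T$, then there are parameters $u_1,\dots,u_N$ such that, for all $\mu$ and $(x,y)$,*

$$\frac1N\sum_i\mu(\ell_{u_i})\ge1-\frac{\min(1,\lambda)}{108},\qquad\frac1N\sum_i\mu(\ell_{u_i})\,\mathbf 1\{\mu^{u_i}(h)>\gamma/4\}\le(1+281\lambda)\,\mu(D). \tag{12}$$

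*Proof.* Draw the $u_i$ independently and let

$$\kappa=\sup_\nu\Big|\frac1N\sum_i\big(\nu(\ell_{u_i})\big)_+-E_u\big(\nu(\ell_u)\big)_+\Big|,$$

where $\nu$ ranges over signed measures on $\mathcal G$ with $\sum_f|\nu(f)|\le1$. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) give

$$E\kappa\le4E\max_f\Big|\frac1N\sum_i\varepsilon_i\ell_{u_i}(f)\Big|,$$

where the $\varepsilon_i$ are independent random signs. The vector $(\ell_{u_i}(f))_i$ has entries at most $(3/2)^T$ and is determined by the position of $\tilde f$ relative to $NT$ homogeneous halfspaces in $\mathbb R^{d+2}$. By Sauer's lemma it takes at most $(eTK^T)^{d+2}$ values. The maximal inequality for finitely many Rademacher sums gives

$$E\kappa\le4\,(3/2)^T\sqrt{\frac{2\ln(2eTK^T)}{K^T}}\le\frac{3^{-T}}{36\sqrt T},$$

where the last step holds for all $T\ge1$ once $K$ is large enough. Fix $u_1,\dots,u_N$ for which $\kappa$ obeys this bound. Taking $\nu=\mu$ gives the first inequality in (12).

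For the second, put $a_u=\mu(\ell_u)$, $b_u=\frac8\gamma\mu(h\ell_u)$ and $\bar b=\frac8\gamma\mu(h)$. Then

$$a_u\mathbf 1\{\mu^u(h)>\gamma/4\}\le(b_u-a_u)_+-(b_u-2a_u)_+\le a_u\mathbf 1\{\mu^u(h)>\gamma/8\}.$$

The two positive parts come from signed measures of total mass at most $\bar b+1$ and $\bar b+2$. By Lemma 5.1, the second average in (12) is at most

$$(1+280\lambda)\,\mu(D)+(2\bar b+3)\kappa .$$

Since $b_u\le3^T\bar b\,a_u$, that average is zero unless $\bar b>2\cdot3^{-T}$, in which case $2\bar b+3\le3^{T+1}\bar b$. Also $\bar b\le12\mu(D)/\gamma$, because $h\le3/2$. So in the nonzero case $(2\bar b+3)\kappa\le\lambda\,\mu(D)$. ♦

To complete the proof of Theorem 5.1, apply (12) with $\mu=\mu_P$. If $y\mathcal A^u_P(x)<\gamma/4$ then $\mu_P^u(h)>\gamma/4$. Integrating over $(x,y)\sim P$ and using (11), we get

$$\frac1N\sum_i\mu_P(\ell_{u_i})\,e^{\gamma/4}_P(\mathcal A_P^{u_i})\le(1+281\lambda)\big(\mathrm{opt}_\gamma(P)+\epsilon\big).$$

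A minimum is at most a weighted average, and $1+281\lambda\le(1+300\lambda)(1-\min(1,\lambda)/108)$. The first inequality in (12) now gives the result. ♦

## 6 Model Selection

We can now say how large the set of unstable parameters has to be.

**Theorem 6.1.** *There are absolute constants $c_1,c_2,c_3>0$ such that the following holds. Let $\gamma^{-2}\le d<\infty$ and $2\le\alpha\le1/(4\gamma)$, and put $t=1/(\alpha\gamma)^2$ and $N_*=N_*(\alpha,\gamma,d)$. Then*

$$c_1(\ln d+t)\le\ln N_*\le\ln d+c_2t. \tag{13}$$

*If in addition $t\ge c_3\ln^3(1/\gamma)$, then*

$$d\,e^{c_1t}\le N_*\le d\,e^{c_2t}. \tag{14}$$

*Moreover, there is an $\epsilon_0=\epsilon_0(\alpha,\gamma)>0$ such that the lower bounds hold for the size $N$ of every family of continuous maps $\psi^u:\mathfrak P\to H$ with*

$$\inf_{u,b}e_P(\psi_P^u,b)\le\alpha\,\mathrm{opt}_\gamma(P)+\epsilon_0,\qquad\forall P\in\mathfrak P. \tag{15}$$

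*Proof.* Theorem 5.1 with $T=\lceil600^2t\rceil$ gives a ratio of at most $1+\alpha/2\le\alpha$. Since $t\ge16$, this proves the upper bounds. Condition (1) with $\epsilon=\epsilon_0$ implies (15), so it remains to prove the last assertion.

Choose a prime $p$ with $\alpha<p\le2\alpha$, so that $p<\frac12(1+1/\gamma)$. If $\epsilon_0<\frac12(1-\alpha/p)$, then (15) and Theorem 3.2 give

$$N+1>\frac d{p-1}\ge2\gamma d\ge2\sqrt d .$$

Hence $\ln N\ge\frac12\ln d\ge2$.

Next let $k=\lceil192\alpha\rceil$ and $s=\lfloor(8\gamma k)^{-2}\rfloor$, so that $s+1>t/1544^2$. Suppose that $s\ge1$. Then (3) holds, and any $P$ satisfying (4) has

$$\inf_{u,b}e_P(\psi^u_P,b)-\alpha\,\mathrm{opt}_\gamma(P)\ge\delta_0/64 .$$

If $\epsilon_0<\delta_0/64$, Theorem 4.1 therefore gives $\ln N\ge s/32$. This inequality is trivial when $s=0$. Combining the two bounds on $\ln N$ proves (13).

If $t\ge c_3\ln^3(1/\gamma)$ with $c_3$ large enough, then (6) holds because $\gamma k\le193/\sqrt t$, and also $s\ge1024\ln(1/\gamma)$. After decreasing $\epsilon_0$ in the same way, Theorem 4.2 gives

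$$N\ge\gamma^8d\,e^{s/64}\ge d\,e^{s/128}.$$

This proves (14). ♦

Theorem 2.1 transfers these bounds to finite samples. Consider a Lipschitz graphical algorithm for which (2) is at most $1/2$ for some $\epsilon\le1$. If its expected clipped risk is at most $\frac12(\alpha\,\mathrm{opt}_\gamma(P)+\epsilon_0)$ for all $P$, then $N(\mathcal U,\rho,\epsilon/4)$ obeys the lower bounds of Theorem 6.1. This holds for every $n$ and for every rule that selects $u$.

For example, suppose that $\mathcal U$ consists of $q$ real tuning parameters, such as an offset, a regularization constant and class weights, and that its covering number is $\gamma^{-O(q)}$. Then the ratio is at least of order $1/(\gamma\sqrt{q\ln(1/\gamma)})$, whatever criterion the components optimize. When $d$ is of order $\gamma^{-2}$, a constant ratio requires entropy of order $d$. Up to a logarithmic factor, this is the entropy of a net of $\mathcal F_1$, which uses no stable part at all.

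Several limitations should be noted. For $t<c_3\ln^3(1/\gamma)$ we have determined the order of $\ln N_*$ but not that of $\ln(N_*/d)$. The distributions of Section 4 may have very small optimal error; in Theorem 4.1 we obtain $\delta_0=1/(1+2^{sk})$. The exponential bounds therefore concern relative guarantees whose additive term tends to zero, and not a fixed additive accuracy. The lower bounds require the output to be affine in the same space as the classifier it is compared with. Finally, the components of Section 5 sum over a net, and we do not know whether efficiently computable stable components can attain (14).
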